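# Strategic Conformal Prediction without a Model of the Alterations

Claude

*Autonomous unpublished manuscript*

## Abstract

Strategic Conformal Prediction keeps its coverage when individuals game a model, provided that the practitioner can describe how they do so. We ask whether that description is needed. We assume only that nobody lowers their own prediction, and that the altered test covariates are seen before the sets are issued. Under this assumption we obtain finite-sample, distribution-free coverage by rounding the lower end of each interval to a coarse grade. Grades turn out to be the optimal defense. In a regression model where predictions are inflated by $h$ on average, their excess length is of order $h^{2/3}$, and we show that no valid method improves its leading constant. Widening the conformal threshold costs order $h^{1/2}$.

## 1 Introduction

People who are scored by a model adapt to it (Hardt et al., 2016; Perdomo et al., 2020), which invalidates ordinary conformal prediction. Csillag, Struchiner and Goedert (2025) restore coverage by calibrating against the worst member of a family $\mathcal D$ of alterations. The practitioner must supply $\mathcal D$, for instance through a cost function or a simulator. If it is wrong, their guarantee loses a total variation term that is generally inestimable.

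Other approaches need comparable input. Robust conformal methods take a radius for the shift (Cauchois et al., 2024; Aolaritei et al., 2025). Mahrous and Di Pietro (2026) use labeled post-deployment data and a sensitivity bound. Xu et al. (2025) bound the loss of coverage by a Wasserstein distance, and Correia and Louizos (2025) use unlabeled data to bound and reduce that loss. In strategic classification, Rosenfeld and Rosenfeld (2024) assume a set of possible costs, and Lechner et al. (2023) use unlabeled data to learn the manipulation structure within a given class.

Yet rational individuals who want a high prediction share one property, whatever their costs: they do not make their prediction worse. Is that property enough for coverage, and what does it cost to know nothing else?

If all moves go upward, the fraction of people who cross a given value is the difference of two observable distribution functions. A similar use of one-sidedness underlies the regression discontinuity bounds of Gerard et al. (2020), and Nutz and Wang (2022) study the corresponding couplings. We show that it leads to a different shape of prediction set.

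This paper makes three contributions:

1. A method with finite-sample coverage under every upward alteration, including those that depend on the labels, the calibration data and the method itself.
2. An exact characterization of worst-case coverage. It shows that every valid monotone lower bound is dominated by a staircase, whose number of steps is limited by the observed manipulation.
3. The price of not modeling the alterations, in a regression model. It is $O(h^{2/3}+n^{-1/3})$ with $n$ calibration points. We determine the optimal constant in the first term, and show that the second is necessary for high-probability coverage.

## 2 Framework and Method

Fix a model $\mu:\mathcal X\to\mathbb R$ on a standard Borel space. Let $Z_i=(X_i,Y_i)\in\mathcal X\times\mathbb R$ and $U_i=\mu(X_i)$ for $i\le N=n+m$. The first $n$ points are the calibration data. The other $m$ form the test batch, of which we see only altered covariates $X_j'$. Write $U_j'=\mu(X_j')$.

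An alteration is **upward** if $U_j'\ge U_j$ for every $j$. It need not preserve the ranking of individuals, so it cannot be undone by matching quantiles. When utility is strictly increasing in $\mu$, the utility-cost alterations of Csillag et al. are upward for every cost. So is their iterative random search, at every effort level, if staying put is allowed.

A *method* maps the observed data, possibly at random, to sets $C_j\subset\mathbb R$. We evaluate it by
$$\mathrm{Err}=\frac1m\sum_{j>n}\mathbf 1[Y_j\notin C_j],\qquad \mathrm{Len}=\frac1m\sum_{j>n}\mathrm{leb}(C_j).$$

A **graded predictor** has cut points $\tau_1\le\dots\le\tau_{K-1}$, levels $\ell_0\le\dots\le\ell_{K-1}$ and an offset $t$, all in $[-\infty,\infty]$. It outputs
$$C(u)=[\ell_{\mathrm{gr}_C(u)},\,u+t],\qquad \mathrm{gr}_C(u)=\#\{i:\tau_i\le u\}.$$
Let $\mathcal C_K$ be the class of these predictors, and put $e_C(u,y)=\mathbf 1[y\notin C(u)]$. Moving up within a grade only enlarges the set, so
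$$e_C(u',y)\le e_C(u,y)+\mathrm{gr}_C(u')-\mathrm{gr}_C(u)\qquad\text{for }u'\ge u.\tag{1}$$

No term on the right involves $u'$ and $y$ together, so each can be estimated. Let $\hat P$ be the empirical law of the calibration pairs $(U_i,Y_i)$, and $\hat Q$ that of the $U_j'$. Writing $\hat Pf$ for the mean of $f$ under $\hat P$, define
$$\hat B(C)=\hat Pe_C+\hat Q\,\mathrm{gr}_C-\hat P\,\mathrm{gr}_C,\qquad \gamma=\Bigl(K-1+\sqrt{K\log(N+1)}\Bigr)\Bigl(\frac1{\sqrt n}+\frac1{\sqrt m}\Bigr).$$

**Graded calibration** chooses $\hat C\in\mathcal C_K$ to minimize $\mathrm{Len}$ subject to $\hat B(\hat C)\le\alpha-\gamma$, and outputs $C_j=\hat C(U_j')$. If $\gamma>\alpha$ it outputs $\mathbb R$. Otherwise the constraint is feasible, because a single grade covering all calibration points has $\hat B=0$.

**Theorem 2.1.** *Let $Z_1,\dots,Z_N$ be exchangeable. Under any upward alteration, even one that depends on all of $Z_1,\dots,Z_N$, graded calibration satisfies $\mathbb E[\mathrm{Err}]\le\alpha$.*

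There is also a high-probability version.

**Theorem 2.2.** *Let $Z_1,\dots,Z_N$ be i.i.d. With probability at least $1-\delta$, simultaneously for all upward alterations,*
$$\mathrm{Err}\le\alpha+K\sqrt{\Bigl(\frac1n+\frac1m\Bigr)\frac{\log(1/\delta)}2}.$$

### 2.1 Construction of the grades

It suffices to search over infinite values together with cut points among the observed predictions, levels among the calibration labels, and offsets among the calibration residuals. For fixed $t$, both $\mathrm{Len}$ and $\hat B$ are sums over grades, and $nm\hat B$ is an integer of absolute value at most $Knm$. Dynamic programming over the grade index, cut point, level and running value of $nm\hat B$ therefore finds $\hat C$ in polynomial time.

### 2.2 Extensions of graded calibration

The guarantees survive when part of a gain in prediction reflects real improvement, and they tolerate a few downward moves.

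**Proposition 2.3.** *Let the outcomes change to $Y_j'$, and measure $\mathrm{Err}$ against them. Suppose that all but at most $\varepsilon m$ individuals satisfy*
$$0\le Y_j'-Y_j\le U_j'-U_j.$$
*Then Theorems 2.1 and 2.2 hold with $K\varepsilon$ added to their bounds.*

### 2.3 Additional guarantees: exactness and tightness

Let $P$ be the law of the unaltered data and $Q$ the law of the altered covariates. Define the **flux** through $\tau$ by
$$\Phi(\tau)=Q(U'\ge\tau)-P(U\ge\tau).$$
For every upward coupling of $P$ and $Q$, this equals $\mathbb P(U<\tau\le U')$.

#### 2.3.1 When both laws are known

Inequality (1) counts every change of grade as an error. After optimizing the grades, this loses nothing for lower bounds.

Suppose that $\mu$ takes finitely many values $v_1<\dots<v_M$, as a tree ensemble does, and that $\Phi\ge0$. For nondecreasing $L$, let $\mathrm{worst}(L)$ be the supremum of $\mathbb P(Y<L(U'))$ over upward couplings of $P$ and $Q$. Let
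$$B(L)=P(Y<L(U))+\sum_{k:\,L(v_k)>L(v_{k-1})}\Phi(v_k).$$

**Theorem 2.4.** *For every nondecreasing $L$ there is a nondecreasing $L^*\ge L$ with*
$$B(L^*)=\mathrm{worst}(L^*)=\mathrm{worst}(L).$$

If $L$ is valid at level $\alpha$, then $L^*$ is valid too and everywhere at least as informative. On any range where $\Phi\ge c$, it has at most $\alpha/c$ jumps, however fine the predictions of $\mu$ are.

#### 2.3.2 Tightness of the intervals in a regression model

The remaining results use the following assumption.

**Assumption A.** The model $\mu$ takes values in $[0,1]$, and $U$ has a Lipschitz density $g$ that is positive on $[0,1]$. The residual $R=Y-U$ is independent of $U$ and has finite variance. Its density $f$ is bounded, even and nonincreasing on $[0,\infty)$. Near the point $q$ with $P(|R|>q)=\alpha$, the density $f$ is $C^2$, and
$$\lambda=f(q)>0,\qquad b=-f'(q)>0.$$

We take i.i.d. data, $m=n$ and $K=\lceil n^{1/6}\rceil+1$, and let $n\to\infty$. Without alterations, standard conformal intervals have limiting length $2q$.

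**Theorem 2.5.** *Uniformly over upward alterations, graded calibration satisfies*
$$\mathbb E[\mathrm{Len}]\le2q+O(h^{2/3}+n^{-1/3}),\qquad h=\mathbb E\Bigl[\frac1m\sum_{j>n}(U_j'-U_j)\Bigr].$$

The method is not told $h$. To identify the constant, call an upward alteration *independent with law $Q$* if the triples $(X_j,Y_j,X_j')$ are i.i.d., are independent of the calibration data, and have $X_j'\sim Q$. All such alterations give the same law to the observed data, and $h=\int\Phi$.

An individual's move may depend on their own outcome. The guarantee of Csillag et al. allows this as well, since its quantifier over $\mathcal D$ lies inside the probability.

Let $Q$ vary with $n$ so that
$$h\to0,\qquad h\sqrt n\to\infty,\qquad \Phi/h\to\varphi\ \text{ uniformly on }[0,1],\text{ with }\varphi\text{ continuous}.\tag{2}$$

**Theorem 2.6.** *Assume (2), and let*
$$\Pi=\frac1\lambda\Bigl(\frac{9b}{32}\Bigr)^{1/3}\int_0^1\Phi(u)^{2/3}g(u)^{1/3}\,du.$$

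*(i) Under every independent upward alteration with law $Q$, graded calibration has $\mathbb E[\mathrm{Len}]\le2q+(1+o(1))\Pi$.*

*(ii) Any method with $\mathbb E[\mathrm{Err}]\le\alpha$ under all these alterations has $\mathbb E[\mathrm{Len}]\ge2q+(1-o(1))\Pi$, even if it knows $P$ and $Q$.*

The exponent comes from a trade-off. Rounding to grades of width $r$ costs only order $r^2$, because upward and downward rounding cancel to first order. Changes of grade cost order $h/r$. The best local width is $(12\Phi/(bg))^{1/3}$, by a calculation modeled on high-resolution quantization (Panter and Dite, 1951).

With the score $|\mu(x)-y|$, Strategic Conformal Prediction deploys intervals $[U'-t,U'+t]$, whatever $\mathcal D$ is. Such intervals can be short when the alteration is known. When it is unknown, no fixed threshold attains the optimal rate.

**Proposition 2.7.** *Assume (2). If $t$ is nonrandom and $[U'-t,U'+t]$ has miscoverage at most $\alpha$ under every independent upward alteration with law $Q$, then*
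$$2t\ge2q+(1-o(1))\sqrt{2/\lambda}\int_0^1\Phi(u)^{1/2}g(u)^{1/2}\,du.$$

#### 2.3.3 When nobody alters their covariates

A finite sample cannot exclude a little manipulation, so there is a price even when none occurs.

**Proposition 2.8.** *There is $c>0$ such that the following holds for large $n$. If a method has $\mathbb P(\mathrm{Err}\le\alpha)\ge3/4$ under every independent upward alteration, then without any alteration*
$$\mathbb P\bigl(\mathrm{Len}\ge2q+cn^{-1/3}\bigr)\ge1/2.$$

Graded calibration meets this hypothesis if the deviation term of Theorem 2.2, with $\delta=1/4$, is added to $\gamma$. Theorem 2.5 still holds, since its proof uses only $\gamma=O(n^{-1/3})$.

## 3 A Worked Example

Let $U$ be uniform, $R\sim\mathcal N(0,0.1^2)$ and $\alpha=0.1$, so that $2q\approx0.329$. Suppose that the altered predictions have the law of $U+6hU(1-U)$. The table evaluates the leading terms of Theorem 2.6 and Proposition 2.7, relative to $2q$. It is not a simulation.

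| $h$ | Number of grades | Excess length with grades | Excess length with a fixed threshold, at least |
|---|---|---|---|
| $10^{-3}$ | 13 | 4.8% | 12.9% |
| $10^{-4}$ | 27 | 1.0% | 4.1% |
| $10^{-5}$ | 59 | 0.22% | 1.3% |

## 4 Conclusion

Knowing the direction of gaming is enough for coverage once the altered batch is visible. Coarse grades make the harm from gaming measurable without labels, and under Assumption A they attain the smallest possible leading-order excess length.

The method attributes every change in the predictions to alterations, so it does not cover unrelated drift in the population. Its margin is also conservative: $\gamma\approx0.02$ for $K=4$ and $n=m=10^6$. Sharper margins and an empirical evaluation remain to be done.

## References

- Aolaritei, L., Wang, Z. O., Zhu, J., Jordan, M. I., and Marzouk, Y. (2025). Conformal prediction under Lévy–Prokhorov distribution shifts. arXiv:2502.14105.
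- Cauchois, M., Gupta, S., Ali, A., and Duchi, J. C. (2024). Robust validation: confident predictions even when distributions shift. *JASA*.
- Correia, A. H. C., and Louizos, C. (2025). Non-exchangeable conformal prediction with optimal transport. *NeurIPS*. arXiv:2507.10425.
- Csillag, D., Struchiner, C. J., and Goedert, G. T. (2025). Strategic conformal prediction. *AISTATS*. arXiv:2411.01596.
- Gerard, F., Rokkanen, M., and Rothe, C. (2020). Bounds on treatment effects in regression discontinuity designs with a manipulated running variable. *Quantitative Economics* 11.
- Gross, D., and Nesme, V. (2010). Note on sampling without replacing from a finite collection of matrices. arXiv:1001.2738.
- Hardt, M., Megiddo, N., Papadimitriou, C., and Wootters, M. (2016). Strategic classification. *ITCS*.
- Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *JASA* 58.
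- Lechner, T., Urner, R., and Ben-David, S. (2023). Strategic classification with unknown user manipulations. *ICML*.
- Mahrous, A., and Di Pietro, R. (2026). Conformal prediction at performative equilibrium. arXiv:2611.05277.
- Massart, P. (1990). The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Annals of Probability* 18.
- McDiarmid, C. (1989). On the method of bounded differences. *Surveys in Combinatorics*.
- Nutz, M., and Wang, R. (2022). The directional optimal transport. *Annals of Applied Probability* 32.
- Panter, P. F., and Dite, W. (1951). Quantization distortion in pulse-count modulation with nonuniform spacing of levels. *Proceedings of the IRE* 39.
- Perdomo, J., Zrnic, T., Mendler-Dünner, C., and Hardt, M. (2020). Performative prediction. *ICML*.
- Rosenfeld, E., and Rosenfeld, N. (2024). One-shot strategic classification under unknown costs. *ICML*. arXiv:2311.02761.
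- Xu, R., et al. (2025). Wasserstein-regularized conformal prediction under general distribution shift. *ICLR*.

## A Proofs

Write $\tilde P$ for the empirical law of the unaltered batch, and $\|\nu\|=\sup_\tau|\nu(U\ge\tau)|$. We rely on the following known facts.

**Lemma A.1.**

*(a) For an i.i.d. sample of size $n$, $\mathbb P(\|\hat P-P\|>x)\le2e^{-2nx^2}$ (Massart, 1990). Hence $\mathbb E\|\hat P-P\|^2\le(1+\log2)/(2n)\le1/n$.*

*(b) For such a sample and $J$ functions $e$ with values in $[0,1]$, Hoeffding's lemma gives $\mathbb E\max_e(\hat P-P)e\le\sqrt{\log J/(2n)}$, and likewise for $P-\hat P$.*

*(c) A convex function of a sample mean from a finite population of vectors has no larger expectation without replacement than with replacement (Hoeffding, 1963, Theorem 4; Gross and Nesme, 2010).*

*(d) If a function of independent variables changes by at most $c_i$ with the $i$-th variable, it exceeds its mean by $x$ with probability at most $\exp(-2x^2/\sum c_i^2)$ (McDiarmid, 1989).*

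### A.1 Coverage

**Proof of Theorems 2.1 and 2.2.** We may assume $\gamma\le\alpha$. Averaging (1) over the batch gives
$$\mathrm{Err}\le\hat B(\hat C)+W\le\alpha-\gamma+W,\qquad W=\sup_{C\in\mathcal C_K}(\tilde P-\hat P)(e_C-\mathrm{gr}_C).$$
The variable $W$ depends only on the unaltered data.

Condition on the pooled empirical law $\bar P$. Each of the two samples is then drawn from it without replacement. The values of $e_C$ on the $N$ points are determined by $2K$ threshold comparisons: $K-1$ on $U$, $K$ on $Y$, and one on $Y-U$. So there are at most $(N+1)^{2K}$ patterns. Moreover,
$$W\le\sup_C(\tilde P-\bar P)e_C+\sup_C(\bar P-\hat P)e_C+(K-1)\bigl(\|\tilde P-\bar P\|+\|\hat P-\bar P\|\bigr).$$
Lemma A.1(a)–(c) gives $\mathbb EW\le\gamma$, proving Theorem 2.1.

Each $e_C-\mathrm{gr}_C$ takes values in $[1-K,1]$. One point therefore changes $W$ by at most $K/n$ or $K/m$, according to its sample. Lemma A.1(d) gives Theorem 2.2. ∎

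**Proof of Proposition 2.3.** Suppose $0\le y'-y\le u'-u$. If $u$ and $u'$ have the same grade, then $y\in C(u)$ implies $y'\in C(u')$. So (1) holds with $y'$ on its left side. For any other individual it holds after adding $K$, since the grade falls by at most $K-1$. The preceding proof now applies. ∎

### A.2 Exactness

We will repeatedly complete a partial alteration.

**Lemma A.2.** *If $V\ge U$ and $\mathbb P(U<\tau\le V)\le\Phi(\tau)$ for all $\tau$, then a Markov kernel applied to $V$ produces $X'\sim Q$ with $U'\ge V$. If $V$ is atomless, we can take $U'=T(V)$ for a function $T$.*

*Proof.* The hypothesis says that $V$ is stochastically dominated by the law of $U'$ under $Q$. Use the quantile coupling, and then draw $X'$ from $Q$ conditionally on $\mu(X')=U'$. ∎

**Proof of Theorem 2.4.** The argument for (1), with cut points at the jumps, gives $\mathrm{worst}\le B$ for every nondecreasing function.

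Give an individual type $(i,j)$ if $U=v_i$ and $j$ is the least index with $j\ge i$ and $Y<L(v_j)$. Individuals with no such index have no type. Let $p_{ij}$ be the mass of type $(i,j)$, and let
$$\mathrm{OPT}=\max\Bigl\{\sum x_{ij}:\ 0\le x_{ij}\le p_{ij},\ \sum_{(i,j):\,i<k\le j}x_{ij}\le\Phi(v_k)\text{ for }2\le k\le M\Bigr\}.$$
Given a feasible $x$, move mass $x_{ij}$ of type $(i,j)$ to $v_j$ and apply Lemma A.2. This mass stays miscovered because $L$ is nondecreasing. Hence $\mathrm{OPT}\le\mathrm{worst}(L)$.

By linear programming duality there are $\theta_k\ge0$ with
$$\mathrm{OPT}=\sum_k\theta_k\Phi(v_k)+\sum_{i,j}p_{ij}\bigl(1-(\Theta_j-\Theta_i)\bigr)_+,\qquad\Theta_k=\sum_{2\le l\le k}\theta_l.$$
We round by the standard random shift. For $S$ uniform on $[0,1]$, let $J$ be the set of $k$ for which $(\Theta_{k-1},\Theta_k]$ meets $S+\mathbb Z$. Then $\mathbb P(k\in J)\le\theta_k$, and $J$ misses $(i,j]$ with probability $(1-(\Theta_j-\Theta_i))_+$. So some $J$ satisfies
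$$\sum_{k\in J}\Phi(v_k)+\sum_{(i,j):\,J\cap(i,j]=\emptyset}p_{ij}\le\mathrm{OPT}.$$

Cut at the points $v_k$ with $k\in J$, and let $L^*$ equal the maximum of $L$ on each resulting grade. It jumps only at these points. Also, $Y<L^*(U)$ holds exactly for the types with $J\cap(i,j]=\emptyset$. Therefore
$$B(L^*)\le\mathrm{OPT}\le\mathrm{worst}(L)\le\mathrm{worst}(L^*)\le B(L^*).\qquad∎$$

### A.3 Upper bounds on length

Let $F$ be the distribution function of $R$. Put $D=\frac1m\sum_j(U_j'-U_j)$ and
$$\Xi=\gamma+\sup_C|(\hat P-P)e_C|+K\bigl(\|\hat P-P\|+\|\tilde P-P\|\bigr).$$
Symmetrization and the pattern count above bound the expected supremum by $O(\sqrt{K\log n/n})$. With Lemma A.1(a), this gives $\mathbb E\Xi=O(n^{-1/3})$.

Call an event *negligible* if its probability is at most $e^{-c'n^{2/3}}$ for some $c'>0$ and all large $n$. By Lemma A.1(d), $\{\Xi>c\}$ is negligible for each $c>0$. Comparison with the single grade that covers all calibration points shows $\mathrm{Len}\le1+2\max_{i\le n}|R_i|$. Thus $\mathbb E[\mathrm{Len}^2]=O(n)$, and by Cauchy–Schwarz negligible events contribute $o(1/n)$ to $\mathbb E[\mathrm{Len}]$.

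**Lemma A.3.** *Cut $[0,1]$ into at most $K$ grades of width at most $r$, possibly depending on the data. Let $\xi(u)$ be the midpoint of the grade of $u$, minus $u$. Let $\sigma=\hat Q\,\mathrm{gr}-\tilde P\,\mathrm{gr}\ge0$. If $r$, $\sigma$ and $\Xi$ are below a small constant, graded calibration satisfies*
$$\mathrm{Len}\le2q+\frac1\lambda\Bigl(\frac b2P\xi^2+\sigma\Bigr)+D+O(\Xi+r^3+\sigma^2).$$

*Proof.* Let $C$ have these grades and lower endpoint $u+\xi(u)-q$. Since $\xi$ integrates to zero on each grade and $g$ is Lipschitz, $P\xi=O(r^2)$. By Taylor's theorem, the probability of falling below the lower endpoint is
$$\int F(-q+\xi)\,g=\frac\alpha2+A_0,\qquad A_0=\lambda P\xi+\frac b2P\xi^2+O(r^3).$$
Put $A=A_0+\sigma+\Xi$ and choose $t$ with $F(-t)=\alpha/2-A$. Then $t=q+A/\lambda+O(A^2)$. The predictor is feasible, because
$$\hat B(C)\le Pe_C+\sigma+\Xi-\gamma\le\alpha-\gamma.$$

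Its mean length is $t+q-\hat Q\xi$. Since $u+\xi(u)$ is nondecreasing, $\hat Q\xi\ge\tilde P\xi-D$. Since $\xi$ is a difference of two nondecreasing $[0,1]$-valued functions, $|(\tilde P-P)\xi|\le2\|\tilde P-P\|\le\Xi$. So $\mathrm{Len}\le t+q-P\xi+D+\Xi$. On substituting $t$, the terms $P\xi$ cancel. ∎

**Proof of Theorem 2.5.** Let $r=\max\{D^{1/3},1/(K-1)\}$. Cut at the points of $r(S+\mathbb Z)\cap(0,1]$, of which there are at most $K-1$. The average of $\sigma$ over $S\in[0,1]$ is $D/r\le r^2$, so some shift has $\sigma\le r^2$. For a small constant $c_1\le\alpha/2$, Lemma A.3 gives
$$\mathrm{Len}\le2q+O(r^2+\Xi)\qquad\text{when }r,\Xi\le c_1.$$
Suppose instead that $r>c_1\ge\Xi$, and fix $q'$ with $F(-q')\le\alpha/4$. The predictor $[-q',u+q']$ is then feasible and has length at most $2q'+1=O(r^2)$, so the same bound holds.

The event $\Xi>c_1$ is negligible. Finally $r^2\le D^{2/3}+n^{-1/3}$, and $\mathbb ED^{2/3}\le h^{2/3}$ by Jensen's inequality. ∎

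**Proof of Theorem 2.6(i).** Fix $\eta>0$ and put $\beta=\bigl(bg/(12(\varphi+\eta))\bigr)^{1/3}$. Cut wherever $h^{-1/3}\int_0^u\beta$ is a positive integer. By (2) there are $O(h^{-1/3})=o(K)$ grades. All but the last have width $(1+o(1))h^{1/3}/\beta$, uniformly, and the last has width $O(h^{1/3})$. Riemann sums give
$$P\xi^2=h^{2/3}\Bigl(\int\frac g{12\beta^2}+o(1)\Bigr),\qquad\mathbb E\sigma=\sum_i\Phi(\tau_i)=h^{2/3}\Bigl(\int\varphi\beta+o(1)\Bigr).$$

The variable $\sigma$ is a mean of $n$ i.i.d. variables in $[0,K]$. So $\mathbb E\sigma^2\le(\mathbb E\sigma)^2+K^2/n=o(h^{2/3})$, and the event that $\sigma$ exceeds a given positive constant is negligible. Both $\mathbb ED=h$ and $\mathbb E\Xi$ are also $o(h^{2/3})$. By Lemma A.3,
$$\limsup\frac{\lambda(\mathbb E[\mathrm{Len}]-2q)}{h^{2/3}}\le\int\Bigl(\frac{bg}{24\beta^2}+(\varphi+\eta)\beta\Bigr)=\Bigl(\frac{9b}{32}\Bigr)^{1/3}\int(\varphi+\eta)^{2/3}g^{1/3}.$$
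As $\eta\to0$, the right side tends to $\lim\lambda\Pi/h^{2/3}$. This limit is positive because $\int\varphi=1$. ∎

### A.4 Lower bounds on length

The hardest alteration reflects some residuals across $-q$. This flattens their density where the lower endpoint has to be placed.

Fix a Lipschitz function $\chi:\mathbb R\times[0,\infty)\to[0,1)$ with compact support in $(0,1)\times[0,\infty)$. For small $w>0$, put
$$a(u,z)=bz\,g(u)\,\chi(u,z/w).$$
An individual with $U=u$ and $R=-q+z$, where $z>0$, moves to $V=u+2z$ with probability $a(u,z)/(g(u)f(-q+z))$. Everyone else has $V=U$. Only $z=O(w)$ is affected, so for small $w$ these are valid probabilities and $V\in[0,1]$.

Let $p(y\mid v)$ be the density of $Y$ given $V=v$, and let $\Psi(v)=\int\min\{p(y\mid v),\lambda\}\,dy\in[0,1]$.

**Lemma A.4.** *As $w\to0$:*

*(a) The density of $V$ is $g_V=(1+O(w^3))g$, uniformly on $[0,1]$.*

*(b) Uniformly in $\tau$, $\mathbb P(U<\tau\le V)=2bw^3g(\tau)\int s^2\chi(\tau,s)\,ds+O(w^4)$. It vanishes unless $\tau$ is within $O(w)$ of the first-coordinate projection of the support of $\chi$.*

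*(c) $\mathbb E\Psi(V)\ge\alpha+2q\lambda+bw^2\iint g(u)\,s\,\chi(u,s)\,ds\,du-O(w^3)$.*

*Proof.* The function $a(\cdot,z)$ is $O(z)$-Lipschitz and vanishes unless $z=O(w)$. Since $g$ is bounded below, (a) and (b) follow from
$$g_V(v)-g(v)=\int[a(v-2z,z)-a(v,z)]\,dz,\qquad\mathbb P(U<\tau\le V)=\int\!\!\int_{\tau-2z}^\tau a(u,z)\,du\,dz.$$

For (c), the joint density $\pi$ of $(V,Y-V)$ satisfies, for $z>0$,
$$\pi(v,-q+z)=g(v)f(-q+z)-a(v,z),\qquad\pi(v,-q-z)=g(v)f(-q-z)+a(v-2z,z).$$
Where the corrections are nonzero, $f(-q\pm z)=\lambda\pm(1+o(1))bz$, and each correction is at most $(\max\chi+o(1))\,bz\,g(v)$. We have $\max\chi<1$, and $f$ is even and nonincreasing on $[0,\infty)$. So for small $w$, $\pi(v,\rho)\ge\lambda g(v)$ when $|\rho|<q$, and $\pi(v,\rho)\le\lambda g(v)$ when $|\rho|>q$. Hence
$$\iint\min\{\pi,\lambda g\}=2q\lambda+\mathbb P(|Y-V|>q)=2q\lambda+\alpha+\iint a.$$
By (a), $\mathbb E\Psi(V)=\iint\min\{\pi,\lambda g_V\}$ is at least $1-O(w^3)$ times this quantity. Substituting $z=ws$ in $\iint a$ gives (c). ∎

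Now generate each $V_j$ independently in this way, and obtain $X_j'$ from $V_j$ by a Markov kernel. Let $\mathcal F$ be generated by the calibration data, the method's randomness and all the $(V_j,X_j')$. Given $\mathcal F$, the sets $C_j$ are fixed, and the $Y_j$ are independent with densities $p(\cdot\mid V_j)$. Every set $C$ satisfies $\int_{C^c}p+\lambda\,\mathrm{leb}(C)\ge\int\min\{p,\lambda\}$. So for every method,
$$\mathbb E[\mathrm{Err}\mid\mathcal F]+\lambda\,\mathrm{Len}\ge\frac1m\sum_{j>n}\Psi(V_j).\tag{3}$$

**Proof of Theorem 2.6(ii).** Let $w=h^{1/3}$ and $\omega=(3\varphi/(2bg))^{1/3}$. Take $\chi$ with compact support in
$$\mathcal O=\{(u,s):0<u<1,\ 0\le s<\omega(u)\}.$$
By Lemma A.4(b), the flux of $V$ is at most $h((\max\chi)\varphi+o(1))$. It vanishes outside a fixed compact set on which $\varphi$ is positive. By (2) it is therefore at most $\Phi$ for large $n$, and Lemma A.2 completes $V$ to an independent upward alteration with law $Q$.

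Take expectations in (3), and use $\mathbb E[\mathrm{Err}]\le\alpha$ and Lemma A.4(c):
$$\liminf\frac{\lambda(\mathbb E[\mathrm{Len}]-2q)}{h^{2/3}}\ge b\iint g\,s\,\chi.$$
The left side does not depend on $\chi$, because the law of the observed data does not. As $\chi$ increases to the indicator of $\mathcal O$, the right side tends to
$$\frac b2\int g\omega^2=\Bigl(\frac{9b}{32}\Bigr)^{1/3}\int\varphi^{2/3}g^{1/3}.\qquad∎$$

**Proof of Proposition 2.7.** Let $w=\sqrt h$. Take a nonzero continuous $\omega\ge0$ with compact support in $(0,1)$, such that $\lambda g\omega^2/2<\varphi$ on its support. Put $I=\int g\omega$ and fix $\eta\in(0,1)$. We show that the threshold given by $2t=2q+(1-\eta)wI$ is invalid for large $n$. Every smaller threshold is then invalid too.

An individual with $R=-t+z$ and $0<z<w\omega(U)$ moves to $V=U+(1+w)z$. Everyone else has $V=U$. The resulting flux is at most $h(\lambda g\omega^2/2+o(1))$, and it vanishes outside an $O(w)$ neighborhood of the support of $\omega$. So Lemma A.2 completes the alteration, with $U'=T(V)$.

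The movers have mass $(\lambda+o(1))wI$, and all of them end below their intervals. Hence
$$\mathbb P(Y<U'-t)\ge F(-t)+(\lambda+o(1))wI.$$
For large $n$ we have $\mathbb P(V=U\mid U)\ge1/2$, so $\mathbb E[T(U)-U]\le2\,\mathbb E[T(V)-V]\le2h$. Individuals with $R>t$ have $V=U$, which gives
$$\mathbb P(Y>U'+t)=\mathbb EF\bigl(-t-T(U)+U\bigr)\ge F(-t)-2h\sup f.$$
Since $2F(-t)=\alpha-\lambda(1-\eta)wI+O(h)$, the miscoverage is at least $\alpha+(\lambda\eta+o(1))wI>\alpha$. To finish, let $\eta\to0$ and let $\omega$ increase to $\sqrt{2\varphi/(\lambda g)}$. ∎

**Proof of Proposition 2.8.** Fix a nonzero $\chi$ and set $w^3=\epsilon/\sqrt n$. Draw $X'$ from the law of $X$ conditionally on $\mu(X)=V$. By Lemma A.4(a), its density with respect to the law of $X$ is $1+O(w^3)$. The chi-square divergence of the observed data from the unaltered case is thus at most $(1+O(\epsilon^2/n))^n-1$. Fix $\epsilon$ so small that the total variation distance is at most $1/10$.

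Under the alteration, apply Chebyshev's inequality to $\mathrm{Err}$ given $\mathcal F$, and to the mean of the $\Psi(V_j)$. Together with (3) and Lemma A.4(c), this gives, for some $c_2>0$ and uniformly over methods,
$$\mathrm{Err}+\lambda\,\mathrm{Len}\ge\alpha+2q\lambda+c_2n^{-1/3}-O_{\mathbb P}(n^{-1/2}).$$
So $\mathrm{Len}\ge2q+c_2n^{-1/3}/(2\lambda)$ with probability at least $3/4-o(1)$. This event depends only on the observed data and the method's randomness. Without alteration its probability is therefore at least $3/4-1/10-o(1)$, which exceeds $1/2$ for large $n$. ∎
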